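# A SHORT PROOF OF MONOTONICITY IN QUADRATIC PROGRAMMING WITH M-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper concerns the theorem of Luk and Pagano on Chandrasekaran's method for a symmetric M-matrix: the iterates are nondecreasing, the gradients of the constrained variables are nonincreasing, and the objective strictly decreases. We prove it from the definition of an M-matrix by one observation. Replacing a step by its componentwise absolute value cannot raise the objective, so the optimal step, being unique, is nonnegative. The proof needs no Schur complement, no auxiliary iteration, and no information on the signs of the inverse of a proper principal submatrix. The same device gives short proofs of their theorems on partial updating and on the problem with finite bounds $c<d$, where one printed statement needs correction.

## 1. Introduction

The subject of this paper is the quadratic program

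$$\min_x\; v(x)\equiv\tfrac12x^tAx-x^tb\quad\text{subject to}\quad c\le x\le d, \tag{1.1}$$

together with its special case, the linear complementarity problem

$$\min_x\; v(x)\quad\text{subject to}\quad x\ge0. \tag{1.2}$$

As in [4], $A$ is a symmetric $n\times n$ M-matrix throughout. Such programs come from obstacle problems [4] and from regularized PageRank ([5], [8] and [9]).

DEFINITION 1.1. An *M-matrix* is a real invertible matrix whose off-diagonal entries are nonpositive and whose inverse has nonnegative entries.

Chandrasekaran [2] gave a finite algorithm for (1.2), and Pang [6] gave one for (1.1). Luk and Pagano [4] showed that both the iterates and the gradients in these algorithms behave monotonically. We take their Theorem 2.1, on Chandrasekaran's method, as the main theorem. Their other three theorems are its analogues for partial updates and for two bounds.

The proof in [4] uses block elimination and a lemma on Schur complements. Zhou [9, Theorem 7] takes the same route for PageRank. Martínez-Rubio, Wirth and Pokutta [5, Proposition 2] obtain monotonicity by passing to the limit in a projected gradient iteration. The shortest earlier argument known to us appears in Wei and Yang [8, Lemma 4.2], again for PageRank. They subtract two consecutive linear systems and multiply by the inverse of a principal submatrix. For the sign of that inverse they rely on the theorem of Stieltjes [7] that a symmetric positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. This theorem carries the difficulty of the argument.

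Our proof of the main theorem is about as long as that deduction, but it needs neither the theorem of Stieltjes nor a substitute for it. If $x$ is the old iterate and $y$ the new one, we compare $y$ with the reflected point $x+|y-x|$. Term by term, the reflected point is at least as good, and so it equals $y$. The same termwise inequality proves that $A$ is positive definite. Thus no result about M-matrices is quoted.

Taking absolute values is a classical device. It is used in the variational proof of Perron's theorem for symmetric matrices and in the work of Beurling and Deny [1]. Zhou [9, Lemma 5] applies it about the origin to show that the PageRank optimum is nonnegative. Our contribution is to apply it about the current iterate, where it replaces the matrix theory in the proofs above. We do not claim the results themselves as new.

The four theorems are numbered as in [4]. The proof of the main theorem ends with Theorem 2.1 and uses nothing that follows it.

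Write $g(x)=Ax-b$ for the gradient. Since $A$ is symmetric,

$$v(x+h)=v(x)+g(x)^th+\tfrac12h^tAh. \tag{1.3}$$

NOTATIONS.

(1) $N=\{1,\dots,n\}$, and $\bar J=N\setminus J$ for $J\subseteq N$.

(2) $x_J$ and $A_{JK}$ are the subvector and submatrix with the indicated indices.

(3) Inequalities, the absolute value $|h|$ and the positive part $h_+$ are taken entrywise.

## 2. Linear Complementarity Problem

The signs of the entries of $A$ have two immediate consequences. First,

$$|h|^tA|h|\le h^tAh, \tag{2.1}$$

because the diagonal terms agree and $a_{ij}|h_i||h_j|\le a_{ij}h_ih_j$ for $i\ne j$. Second, as noted in [4],

$$x\le y\ \text{ and }\ x_i=y_i\quad\Longrightarrow\quad g_i(y)-g_i(x)=\sum_{j\ne i}a_{ij}(y_j-x_j)\le0. \tag{2.2}$$

The following lemma is classical.

LEMMA 2.1. *The matrix $A$ is positive definite.*

*Proof.* By (2.1), the minimum $\lambda$ of $h^tAh$ on the unit sphere is attained at some $p\ge0$. A minimizer satisfies $Ap=\lambda p$, so $p=\lambda A^{-1}p$. Since $A^{-1}p\ge0$ and $p$ has a positive component, $\lambda>0$. □

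Hence the principal submatrices of $A$ are invertible, and (1.3) gives

$$z\ne y\ \text{ and }\ g(y)^t(z-y)\ge0\quad\Longrightarrow\quad v(z)>v(y). \tag{2.3}$$

THEOREM 2.1. *Let $J\subseteq N$, and let $x$ satisfy $x_J=A_{JJ}^{-1}b_J>0$ and $x_{\bar J}=0$. Split $\bar J$ into $K$ and $L$ so that $g_K(x)<0$ and $g_L(x)\ge0$.*

(1) *If $K$ is empty, then $x$ solves (1.2).*

(2) *Otherwise put $Q=J\cup K$, and define $y$ by $y_Q=A_{QQ}^{-1}b_Q$ and $y_L=0$. Then*

- (a) $y_J\ge x_J>0$ *and* $y_K>0$;
- (b) $g_L(y)\le g_L(x)$;
- (c) $v(y)<v(x)$.

*Proof.* (1) Since $g_J(x)=0$, every $z\ge0$ has $g(x)^t(z-x)=g_L(x)^tz_L\ge0$. Apply (2.3).

(2) Since $g_Q(y)=0$, (2.3) shows that $y$ is the unique minimizer of $v$ among the vectors vanishing on $L$. Let $h=y-x$. From $h_L=0$ and $g_Q(x)\le0$ we get $g(x)^t|h|\le g(x)^th$. By (1.3) and (2.1),

$$v(x+|h|)\le v(x+h)=v(y).$$

The vector $x+|h|$ vanishes on $L$, so it equals $y$. Thus $y\ge x$.

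Now (2.2) gives (b). It also excludes $y_i=x_i$ for $i\in K$, because there $g_i(y)=0>g_i(x)$. This proves (a). Finally, $x$ vanishes on $L$ and differs from the minimizer $y$, which proves (c). □

The proof allows $J$ to be empty, so it also covers the first step of the algorithm.

ALGORITHM 2.1 (Chandrasekaran's method). Start with $x=0$ and $J=\emptyset$. While the set $K=\{i\in\bar J\mid g_i(x)<0\}$ is nonempty, replace $J$ by $J\cup K$ and then set $x_J=A_{JJ}^{-1}b_J$. □

Part (2a) keeps the hypothesis of the theorem in force, and each step enlarges $J$. By Part (1), the method solves (1.2) in at most $n$ steps.

Luk and Pagano also use a cheaper *partial update*, which moves only the variables just released and replaces $A$ by a simpler matrix. For this we need two standard facts. The first is a discrete comparison principle, and the reflection above proves it too.

LEMMA 2.2. *If $g_i(x)\le0\le g_i(y)$ for every $i$ with $y_i<x_i$, then $x\le y$.*

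*Proof.* Let $z=x+|y-x|$. The vector $z-y$ is nonnegative, and it is nonzero only where $y_i<x_i$. Hence

$$g(x)^t(z-y)\le0\le g(y)^t(z-y).$$

The left inequality, with (1.3) and (2.1), gives $v(z)\le v(y)$. The right one, with (2.3), then gives $y=z\ge x$. □

ASSUMPTION 2.1. The matrix $C$ has nonpositive off-diagonal entries, and $C\ge A$.

This admits every M-matrix $C\ge A$, symmetric or not.

LEMMA 2.3. *For nonempty $J\subseteq N$, the matrix $C_{JJ}$ is invertible and $C_{JJ}^{-1}\ge0$.*

*Proof.* We use the customary test with the negative part. Suppose $C_{JJ}u\ge0$, and let $p=u_+$ and $q=(-u)_+$. These vectors have disjoint supports, so $q^tC_{JJ}p\le0$. Therefore

$$0\le q^tC_{JJ}(p-q)\le-q^tC_{JJ}q\le-q^tA_{JJ}q.$$

By Lemma 2.1, $q=0$, that is, $u\ge0$. Applying this to $\pm u$ when $C_{JJ}u=0$ proves invertibility. Applying it to the columns of $C_{JJ}^{-1}$ proves nonnegativity. □

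THEOREM 2.2. *Given $x\ge0$, let $P=\{i\mid x_i>0\}$, $J=\{i\in\bar P\mid g_i(x)<0\}$, $Q=P\cup J$ and $K=\bar Q$. Suppose that $g_P(x)\le0$ and that $J$ is nonempty. With $C$ as in Assumption 2.1, define $y$ by $y_J=-C_{JJ}^{-1}g_J(x)$ and $y_{\bar J}=x_{\bar J}$. Then*

(1) $g_P(y)\le g_P(x)\le0$, $\ g_J(y)\le0$ *and* $g_K(y)\le g_K(x)$;

(2) $y_Q\le A_{QQ}^{-1}b_Q$;

(3) $v(y)<v(x)$.

*Proof.* The step $h=y-x$ vanishes off $J$, and $(Ch)_J=-g_J(x)>0$. So $h\ne0$, and $h\ge0$ by Lemma 2.3.

(1) The claims on $P$ and $K$ follow from (2.2). On $J$,

$$g_J(y)=g_J(x)+(Ah)_J\le g_J(x)+(Ch)_J=0.$$

(2) Let $z_Q=A_{QQ}^{-1}b_Q$ and $z_K=0=y_K$. Then $g_Q(y)\le0=g_Q(z)$, so $y\le z$ by Lemma 2.2.

(3) We have $g(y)^t(x-y)=-g_J(y)^th_J\ge0$. Apply (2.3). □

## 3. Lower and Upper Bounds Problem

We turn to (1.1) with finite bounds $c<d$. A variable with $c_i=d_i$ is a constant and can be removed beforehand.

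Pang's method starts at $d$ and solves a sequence of lower bound problems.

NOTATION. For $x\ge c$ and $S\subseteq N$, let $T_S(x)$ be the minimizer of $v(z)$ subject to $z_S\ge c_S$ and $z_{\bar S}=x_{\bar S}$.

The minimizer $y=T_S(x)$ exists and is unique by Lemma 2.1. Varying one component at a time shows that

$$g_i(y)\ge0\ \text{ for } i\in S,\quad\text{with equality if } y_i>c_i. \tag{3.1}$$

LEMMA 3.1. *If $x\ge c$ and $g_S(x)\ge0$, then $T_S(x)\le x$.*

*Proof.* Let $y=T_S(x)$. If $x_i<y_i$, then $i\in S$ and $y_i>c_i$, so $g_i(y)=0\le g_i(x)$. Apply Lemma 2.2 with $x$ and $y$ interchanged. □

THEOREM 3.1. *Let $U$ and $R$ partition $N$, and let $x\ge c$ satisfy $x_U=d_U$, $x_R<d_R$ and $x=T_R(x)$. Put*

$$J=\{i\in U\mid g_i(x)>0\},\quad L=U\setminus J,\quad P=\{i\in R\mid x_i>c_i\},\quad Z=R\setminus P.$$

(1) *If $J$ is empty, then $x$ solves (1.1).*

(2) *Otherwise put $K=P\cup J$ and $y=T_K(x)$. Then*

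- (a) $y_J<d_J$ *and* $y_P\le x_P$;
- (b) $g_L(y)\ge g_L(x)$ *and* $g_Z(y)\ge g_Z(x)\ge0$;
- (c) $v(y)<v(x)$.

*Proof.* By (3.1), $g_P(x)=0$ and $g_Z(x)\ge0$.

(1) For $c\le z\le d$,

$$g(x)^t(z-x)=g_Z(x)^t(z_Z-c_Z)+g_U(x)^t(z_U-d_U)\ge0.$$

Apply (2.3).

(2) Lemma 3.1 gives $y\le x$, and then (2.2) gives (b). Suppose $y_i=d_i$ for some $i\in J$. Then (2.2) gives $g_i(y)\ge g_i(x)>0$, which contradicts (3.1) because $d_i>c_i$. This proves (a). Finally, $x$ is feasible for the problem defining $y$ and differs from $y$, which proves (c). □

This statement corrects two slips in the report [4]. The hypothesis $x_R<d_R$ appears there with $c$ in place of $d$. Also, the linear term of the problem for $y_K$ must be $b_K-A_{KL}d_L-A_{KZ}c_Z$, and the last summand is missing there. The omission is harmless if $c=0$, but not in general. For example, take

$$A=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\quad b=\begin{pmatrix}-5\\1\end{pmatrix},\quad c=\begin{pmatrix}-2\\-2\end{pmatrix},\quad d=0,\quad U=\{2\}.$$

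Then $x=(-2,0)^t$ and $K=J=\{2\}$. The uncorrected problem gives $y_2=\frac12>d_2$.

ASSUMPTION 3.1. The updating matrix $D$ is diagonal, and $D\ge A$.

The diagonal of $D$ is then positive by Lemma 2.1.

THEOREM 3.2. *Let $U$ and $P$ partition $N$, and let $c\le x\le d$ with $x_U=d_U$ and $g_P(x)\ge0$. Suppose that $J=\{i\in U\mid g_i(x)>0\}$ is nonempty, and put $K=U\setminus J$. With $D$ as in Assumption 3.1, define $y$ by*

$$y_J=c_J+[\,d_J-c_J-D_{JJ}^{-1}g_J(x)\,]_+,\qquad y_{\bar J}=x_{\bar J}.$$

*Then*

(1) $g_K(y)\ge g_K(x)$, $\ g_J(y)\ge0$ *and* $g_P(y)\ge g_P(x)\ge0$;

(2) $y_P\ge(T_P(x))_P$ *and* $y\ge T_{P\cup J}(y)$;

(3) $v(y)<v(x)$.

*Proof.* The vector $h=x-y$ vanishes off $J$, and

$$h_i=\min\{d_i-c_i,\ g_i(x)/D_{ii}\}>0\quad\text{for } i\in J.$$

(1) The claims on $K$ and $P$ follow from (2.2). On $J$,

$$g_J(y)=g_J(x)-(Ah)_J\ge g_J(x)-(Dh)_J\ge0.$$

(2) Since $y_P=x_P$, the first inequality follows from Lemma 3.1 applied to $x$ and $P$. By Part (1), the lemma also applies to $y$ and $P\cup J$.

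(3) We have $g(y)^t(x-y)=g_J(y)^th_J\ge0$. Apply (2.3). □

The first inequality in Part (2) is the one stated in [4]. The second is its counterpart after the variables in $J$ have been released.

## 4. Problem with Non-finite Bounds

We now allow components of $c<d$ to be infinite. The a priori bounds of [4] also follow from Lemma 2.2, through a form of the familiar least element property (cf. [3] and [6]).

LEMMA 4.1. *Let $x$ solve (1.1), and let $p$ be a finite vector.*

(1) *If $p\ge c$, and $g_i(p)\ge0$ whenever $p_i<d_i$, then $x\le p$.*

(2) *If $p\le d$, and $g_i(p)\le0$ whenever $p_i>c_i$, then $x\ge p$.*

*Proof.* (1) Suppose $p_i<x_i$. Then $x_i>c_i$, so $g_i(x)\le0$ by optimality. Also $p_i<d_i$, so $g_i(p)\ge0$. Apply Lemma 2.2.

(2) Apply Part (1) with $(x,p,b,c,d)$ replaced by $(-x,-p,-b,-d,-c)$. □

Let $J=\{i\mid d_i=\infty\}$, and let $p$ minimize $v$ subject to $p_{\bar J}=d_{\bar J}$ and $p_J\ge c_J$. Then $g_J(p)\ge0$, so $x\le p$ by Part (1). This gives Lemmas 4.2 and 4.3 of [4]. Exchanging the roles of the two bounds and using Part (2) gives Lemmas 4.1 and 4.4 of [4].

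## 5. Conclusion

For a symmetric M-matrix, the monotonicity of Chandrasekaran's method follows from two facts: the next iterate is a unique minimizer, and taking the absolute value of the step does not raise the objective. Stated as a comparison principle, the same argument handles Pang's method and supplies the bounds needed for partial updates and for infinite constraints.
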